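# SHARP PARAMETER THRESHOLDS FOR DYNAMICAL GENERALIZED WENDLAND COVARIANCE FUNCTIONS AND THEIR FIXED-DOMAIN ESTIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** The dynamical generalized Wendland ($\mathcal{DGW}$) kernel on $\mathbb R^d\times\mathbb R$ has a spatial smoothness $\kappa\ge0$, a temporal index $\delta\in(0,2)$, a shape parameter $\mu$, and a temporal exponent $\lambda$. We ask how far the conditions on $\mu$ and $\lambda$ in its fixed-domain theory can be relaxed. Put $\eta=(d+1)/2+\kappa$. The kernel is positive definite for some $\lambda$ if and only if $\mu-\eta$ is at least $\max(1,\delta+1/2)$ when $\delta\le1$, and at least $\delta+2/3$ when $\delta>1$. An exponent $\lambda$ admits a suitable $\mu$ for every $\delta$ if and only if $\lambda\ge3\kappa+(d+3)/2$. This disproves a published validity condition when $\kappa>\max\{0,(3-d)/2\}$ and $\delta$ is close to two.

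We then turn to the profile maximum likelihood estimator of the microergodic parameter. Some $\lambda$ makes it nonincreasing in both scales, for all designs and data, if and only if $\delta\le1$ and $\mu$ exceeds the validity threshold by at least three. For valid, nonminimal $\lambda$ and arbitrary fixed scales, it is strongly consistent on product designs whenever $\mu$ is above the validity threshold. At the threshold, it can be inconsistent when $1/2\le\delta\le1$.

*Key words and phrases:* Dynamical compact support, fixed-domain asymptotics, microergodic parameter, positive definiteness, stationary phase.

## 1. Introduction

### 1.1. Context

This paper deals with Gaussian random fields whose covariance vanishes outside a spatial ball that shrinks as the temporal lag grows. The main example is the $\mathcal{DGW}$ family of Porcu, Bevilacqua and Genton (2020). Its members are $\sigma^2K(x/\beta,t/\gamma)$, where

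$$K(x,t)=h(t)^{\lambda}\,\varphi_{\mu,\kappa}\!\left(\frac{\|x\|}{h(t)}\right),\qquad h(t)=\frac1{1+|t|^\delta},\tag{1.1}$$

and $\varphi_{\mu,\kappa}$ is the generalized Wendland ($\mathcal{GW}$) function. We call $K$ *valid* if it is positive definite on $\mathbb R^d\times\mathbb R$.

For purely spatial fields, two exact thresholds are known. The function $\varphi_{\mu,\kappa}$ is positive definite on $\mathbb R^d$ if and only if $\mu\ge\eta:=(d+1)/2+\kappa$. The profile maximum likelihood (ML) estimator of the microergodic parameter is monotone in the support radius if and only if $\mu\ge\eta+3$ (Bevilacqua et al. (2019)). Such monotonicity is the device that Kaufman and Shaby (2013) used to pass from a fixed range to an estimated one.

Faouzi, Porcu and Bevilacqua (2022) took up the space-time case. They state, citing Porcu, Bevilacqua and Genton (2020), that $K$ is valid if

$$\mu>\eta+1+\alpha_\delta\quad\text{and}\quad\lambda>\max\{(d+3)/2,\ 2\kappa+3\}.\tag{1.2}$$

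Here $\alpha_\delta$ is Kuttner's function, which they denote by $\kappa_1(\delta)$ and which diverges as $\delta\to2$. In this range they derive the spectral tail of $K$ and study the estimation of $\vartheta=\sigma^2/(\gamma^\delta\beta^{2\kappa+1})$. They leave open whether the estimator is monotone in $(\beta,\gamma)$. Later, Faouzi, Furrer and Porcu (2023) worked with large $\mu$ and $\lambda\ge\max\{(d+3)/2+2\kappa,\,2\kappa+3\}$. Neither paper gives matching necessary conditions.

### 1.2. Our contribution

Define

$$q_\delta=\begin{cases}1,&0<\delta\le1/2,\\ \delta+1/2,&1/2<\delta\le1,\\ \delta+2/3,&1<\delta<2,\end{cases}\qquad\qquad\lambda^*=3\kappa+\frac{d+3}2 .$$

We show that $\eta+q_\delta$ is the least $\mu$ for which $K$ is valid for some $\lambda$. This is below the bound in (1.2) for every $\delta$, and it stays bounded as $\delta\to2$.

We also show that $\lambda^*$ is the least exponent that admits a suitable $\mu$ for every $\delta$. Hence (1.2) does not guarantee validity in general. For $\delta\le1$, in contrast, every $\lambda>2\kappa+1$ is admissible when $\mu$ is large.

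These results lead to an answer to the monotonicity question. Monotonicity in $\gamma$ always fails for $\delta>1$. For $\delta\le1$, some $\lambda$ gives monotonicity in both scales exactly when $\mu\ge\eta+q_\delta+3$. Finally, for nonminimal $\lambda$, we prove strong consistency on product designs for all $\mu>\eta+q_\delta$. An example shows that equality cannot be allowed when $1/2\le\delta\le1$.

Section 2 collects notation and known facts. Section 3 describes the spectral tails, Section 4 treats validity, and Section 5 treats ML estimation. Section 6 lists what remains open. All proofs are in the Supplementary Material at the end.

## 2. Background Material

### 2.1. Preliminaries and notation

Throughout, $d\ge1$, $\kappa\ge0$, $\mu>0$ and $0<\delta<2$. We write

$$q=\mu-\eta,\qquad p=\lambda-2\kappa-1,\qquad u=|t|^\delta,\qquad s=1+u=1/h.$$

Thus $\lambda=\lambda^*$ means $p=\eta$. We also put $\langle\tau\rangle=1+|\tau|$, $\ell(z)=\min(1,z^{2\eta})$ and $\mathcal E=z\,\mathrm d/\mathrm dz$. Positive constants $c$ and $C$ may change between lines, and $\asymp$ denotes two-sided bounds up to such constants.

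Kuttner (1944) proved that $(1-|t|^\delta)_+^\alpha$ is positive definite on $\mathbb R$ if and only if $\alpha\ge\alpha_\delta$. The number $\alpha_\delta$ is finite, is at least $\delta$, and is at most one for $\delta\le1$. By the criterion of Askey (1973), the same function is positive definite on $\mathbb R^3$ if $\delta\le1$ and $\alpha\ge2$.

The function $e^{-|t|^\delta}$ on $\mathbb R^N$ is the Fourier transform of a positive continuous density $S$ with $S(\tau)\sim c|\tau|^{-N-\delta}$ (Blumenthal and Getoor (1960)). For $N=1$ (Zolotarev (1986)),

$$S(\tau)=c_\delta\tau^{-1-\delta}+O(\tau^{-1-2\delta}),\qquad c_\delta=\pi^{-1}\Gamma(1+\delta)\sin(\pi\delta/2).\tag{2.1}$$

If $X$ is a standard gamma variable of shape $k>0$, then $h^k=\mathbb E\,e^{-X|t|^\delta}$. Hence $h^k$ is positive definite in every dimension.

Fix a smooth even function $\chi$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. For even $g$ and $\tau\neq0$, put

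$$\mathcal Fg(\tau)=\lim_{j\to\infty}\frac1\pi\int_0^\infty g(t)\chi(2^{-j}t)\cos(\tau t)\,\mathrm dt .$$

For the functions used below, the limit is locally uniform in $\tau\ne0$. It is therefore the distributional Fourier transform away from the origin.

### 2.2. The $\mathcal{GW}$ class and its spectral density

The $\mathcal{GW}$ function vanishes for $r\ge1$, and otherwise equals

$$\varphi_{\mu,\kappa}(r)=\frac1{\mathrm B(2\kappa+1,\mu)}\int_r^1(v^2-r^2)^\kappa(1-v)^{\mu-1}\mathrm dv .$$

Its Fourier transform on $\mathbb R^d$, at a frequency of norm $z$, is a positive multiple of $z^{-2\eta}G(z)$ (Zastavnyi (2006); Chernih and Hubbert (2014)), where

$$G(z)=G_{\mu}(z)=\Gamma(\mu)\sum_{k\ge0}\frac{(-1)^k(\eta)_k\,z^{2\eta+2k}}{k!\,\Gamma(\mu+2\eta+2k)} .$$

Termwise integration and analytic continuation give

$$\int_0^\infty e^{-wz}z^{\mu-1}G_\mu(z)\,\mathrm dz=\Gamma(\mu)\,w^{-\mu}(1+w^2)^{-\eta},\qquad\operatorname{Re}w>0.\tag{2.2}$$

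The known expansion at infinity (Chernih and Hubbert (2014)) has the form

$$G=A+\operatorname{Re}(e^{iz}B),\qquad A(z)=1+O(z^{-2}),\qquad B(z)=bz^{-q}\{1+O(z^{-1})\},\quad b\ne0.\tag{2.3}$$

It follows by inverting (2.2) along loops around $0$ and $\pm i$. It holds in a sector containing the positive axis, so it may be differentiated any number of times.

We say that a function $A+\operatorname{Re}(e^{iz}B)$ on $(0,\infty)$ has *type* $q$ if $B=0$ on $(0,1]$ and

$$|\mathcal E^kA|\le C_k\ell(z),\qquad|\mathcal E^kB|\le C_kz^{-q}\qquad\text{for all }k\ge0.$$

After a smooth cutoff in (2.3), $G$ has type $q$, and $\mathcal E^jG$ has type $q-j$.

We have $G_\eta\ge0$ (Fields and Ismail (1975)), whereas (2.3) shows that $G_\mu$ takes negative values for $\mu<\eta$. For $q>0$, the convolution theorem and (2.2) give

$$z^{\mu-1}G_\mu(z)=\frac1{\mathrm B(\eta,q)}\int_0^z(z-v)^{q-1}v^{\eta-1}G_\eta(v)\,\mathrm dv.\tag{2.4}$$

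In particular, $G>0$ and $G\asymp\ell$ when $q>0$.

### 2.3. The $\mathcal{DGW}$ family

The spatial Fourier transform of $K(\cdot,t)$ is a positive multiple of $z^{-2\eta}g_z(t)$, where

$$g_z(t)=h(t)^pG(zh(t)).$$

A continuous kernel that is integrable in $x$ is positive definite if and only if its spatial transform is positive definite in $t$ at every frequency (Cressie and Huang (1999); Zastavnyi and Porcu (2011)). Thus $K$ is valid if and only if every $g_z$ is positive definite. Validity is preserved when $\lambda$ increases, because $h^k$ is positive definite.

By (2.2),

$$M_z(t):=s^{-p}\Big(1+\frac{s^2}{z^2}\Big)^{-\eta}=\frac{z^{-\mu}}{\Gamma(\mu)}\int_0^\infty e^{-y/z}y^{\mu-1}g_y(t)\,\mathrm dy.\tag{2.5}$$

If $K$ is valid, then every $M_z$ is positive definite, and so is the limit $s^{-p}$ as $z\to\infty$. Validity therefore forces $p\ge0$. The spatial margin forces $q\ge0$.

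Put $F_z=\mathcal Fg_z$. Since $g_z$ vanishes at infinity, a valid $K$ has a spectral density, proportional to $z^{-2\eta}F_z(\tau)$. Its covariance matrices at distinct points are then nonsingular.

## 3. Preliminary Results

The first result gives the spectral tail, with a remainder that is uniform in both frequencies.

**Theorem 1.** *Let $p,q\ge0$.*

1. *Uniformly in $z,\tau\ge1$,*
$$\tau^{1+\delta}F_z(\tau)=c_\delta p+O\big(\tau^{-\delta}+z^{-1}+z^{q_\delta-q}\big).$$
2. *There are $a,\Phi>0$, a real $\phi_0$, and a function $\tau=\tau(z)\to\infty$ such that, as $z\to\infty$,*
$$\tau^{1+\delta}F_z(\tau)=c_\delta p+o(1)+z^{q_\delta-q}\{a\cos(\Phi z+\phi_0)+o(1)\}.$$

*Consequently, $\tau^{1+\delta}F_z(\tau)$ has a finite limit as $z,\tau\to\infty$ if and only if $\mu>\eta+q_\delta$.*

The leading term is the one in Theorem 1 of Faouzi, Porcu and Bevilacqua (2022), so this is the exact range of $\mu$ in which that term is correct.

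The oscillation comes from the edge of the support, which moves at speed $|h'(t)|$ and contributes along the rays $\tau=|h'(t)|z$. For $\delta>1$, the speed has an interior maximum, where the oscillatory integral is of Airy type. This explains the jump of $1/6$ in $q_\delta$ at $\delta=1$. The proof is in Section A.

## 4. Validity of the $\mathcal{DGW}$ Class

**Theorem 2.** *There is a $\lambda$ for which $K$ is valid if and only if $\mu\ge\eta+q_\delta$.*

Next, let $\lambda_\delta$ be the infimum of those $\lambda$ for which $K$ is valid for some $\mu$.

**Theorem 3.**

1. *If $\lambda\ge\lambda^*$ and $\mu\ge\eta+1+\alpha_\delta$, then $K$ is valid.*
2. *If $\lambda<\lambda^*$, there is a $\delta_0<2$ such that $K$ is not valid for any $\delta\in(\delta_0,2)$ and any $\mu$.*
3. *The number $\lambda_\delta$ is the least $\lambda$ for which (1.1) is positive definite when $\varphi_{\mu,\kappa}$ is replaced by the Matérn correlation of smoothness $\kappa+1/2$.*
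4. *We have $\lambda_\delta=2\kappa+1$ for $\delta\le1$, and $\lambda_\delta>2\kappa+1$ for $\delta>1$.*

For example, take $d=2$, $\kappa=1$ and $5<\lambda<11/2$. The kernel

$$h(t)^\lambda\Big(1-\frac{\|x\|}{h(t)}\Big)_+^{\mu+1}\Big(1+(\mu+1)\frac{\|x\|}{h(t)}\Big)$$

satisfies (1.2) for large $\mu$. Yet, for $\delta$ close to two, it is not a covariance for any $\mu$. Such examples exist whenever $\kappa>\max\{0,(3-d)/2\}$, and also under the condition of Faouzi, Furrer and Porcu (2023). Point 1 is a corrected condition.

The use of Kuttner's functions in Point 1 is due to Porcu, Bevilacqua and Genton (2020). The Matérn model is known to be a limit of rescaled $\mathcal{GW}$ models as $\mu\to\infty$ (Bevilacqua, Caamaño-Carrillo and Porcu (2022)). The content of Point 3 is that space-time validity passes back from the limit to finite $\mu$, at an arbitrarily small cost in $\lambda$. Both theorems are proved in Section B.

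## 5. ML for the $\mathcal{DGW}$ Class

Let $D\subset\mathbb R^d$ and $\mathcal T\subset\mathbb R$ be bounded sets with nonempty interior. A *design* is the product of $n$ distinct sites in $D$ and $m$ distinct times in $\mathcal T$. For a valid $K$, let $\Sigma(\beta,\gamma)$ be the matrix of the kernel $\gamma^\delta\beta^{2\kappa+1}K(x/\beta,t/\gamma)$ on the design. Given zero mean data $\boldsymbol Z$, maximizing the likelihood over $\sigma^2$ yields

$$\hat\vartheta_{nm}(\beta,\gamma)=\frac{\hat\sigma^2_{nm}(\beta,\gamma)}{\gamma^\delta\beta^{2\kappa+1}}=\frac1{nm}\boldsymbol Z^\top\Sigma(\beta,\gamma)^{-1}\boldsymbol Z .$$

We call $K$ *$\beta$-monotone* if this function is nonincreasing in $\beta$ throughout $(0,\infty)^2$, for every design and every $\boldsymbol Z$. We define *$\gamma$-monotone* in the same way.

**Theorem 4.**

1. *A valid $K$ is $\beta$-monotone if and only if $\mu>2$ and (1.1) is valid with $(\mu,\kappa)$ replaced by $(\mu-2,\kappa+1)$.*
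2. *Let $K$ be valid and $\delta>1$. For every $(\beta,\gamma)$, there are a design with $n=1$, $m=3$ and data for which $\partial_\gamma\hat\vartheta_{nm}(\beta,\gamma)>0$.*
3. *There is a $\lambda$ for which $K$ is valid, $\beta$-monotone and $\gamma$-monotone if and only if $\delta\le1$ and $\mu\ge\eta+q_\delta+3$. In that case, all sufficiently large $\lambda$ have this property.*
4. *In particular, the three properties hold if $\delta\le1$, $\mu\ge\eta+5$ and $\lambda\ge\lambda^*+3$.*

Point 2 is local, so restricting $(\beta,\gamma)$ to a small rectangle does not restore the property.

The last result concerns consistency when the scales are fixed at arbitrary values.

**Theorem 5.** *Suppose that $K$ remains valid when $\lambda$ is replaced by some $\lambda'<\lambda$. Let the data come from a zero mean Gaussian field with covariance $\sigma_0^2K(x/\beta_0,t/\gamma_0)$, and put $\vartheta_0=\sigma_0^2/(\gamma_0^\delta\beta_0^{2\kappa+1})$.*

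1. *Let $\mu>\eta+q_\delta$. For any choice of designs and any fixed $\beta,\gamma>0$, we have $\hat\vartheta_{nm}(\beta,\gamma)\to\vartheta_0$ almost surely as $\min(n,m)\to\infty$.*
2. *Let $1/2\le\delta\le1$ and $\mu=\eta+q_\delta$. Use the regular grids in $[0,1]^{d+1}$ with a common mesh $\Delta\to0$. Let $\gamma=\gamma_0=1$ and $0<b_1<b_0\le1$. For at least one of the choices $(\beta_0,\beta)=(b_0,b_1)$ and $(\beta_0,\beta)=(b_1,b_0)$, the estimator does not converge in probability to $\vartheta_0$.*

By Theorem 2, the hypothesis on $\lambda$ holds in both cases once $\lambda$ is large. Point 1 extends the consistency statement in Theorem 3 of Faouzi, Porcu and Bevilacqua (2022) to all dimensions, and to every admissible $\mu$ except the least one.

The proof does not use equivalence of Gaussian measures, which is not available here. Indeed, suppose that two models share $\beta$ and $\vartheta$, but not $\gamma$. On a single time slice their covariances are different multiples of one kernel, so the measures are orthogonal. Theorems 4 and 5 are proved in Section C.

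## 6. Conclusion

We have found the least shape parameter of a valid $\mathcal{DGW}$ model, the least temporal exponent that serves all $\delta$, and the least shape parameter that permits monotonicity in both scales.

We have not found the whole boundary of the validity region in the $(\mu,\lambda)$ plane, nor a formula for $\lambda_\delta$ when $1<\delta<2$. The number $\delta_0$ in Theorem 3 is not explicit, so Point 2 there does not decide validity at a given $\delta$. Consistency at $\mu=\eta+q_\delta$ remains open for $\delta\notin[1/2,1]$.

## Supplementary Material

### A. Spectral estimates

Below, $T$ runs over integer powers of two, and $\rho(t)=\chi(t)-\chi(2t)$. Thus $\chi(t/T_0)+\sum_{T>T_0}\rho(t/T)=1$ for every such power $T_0$.

We use two standard facts (Stein (1993, Chapter VIII)), for $k=2$ and $k=3$.

- *Van der Corput's lemma.* If $|\phi^{(k)}|\ge c$ on an interval, then $|\int e^{i\Lambda\phi}a|\le C\Lambda^{-1/k}(\sup|a|+\int|a'|)$.
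- *Stationary phase.* Let $a$ be smooth and compactly supported. Suppose that $t_0$ is the only critical point of $\phi$ on its support, and that $\phi^{(k)}$ is the first nonzero derivative there. Then $\int e^{i\Lambda\phi}a=\Lambda^{-1/k}e^{i\Lambda\phi(t_0)}\{c'a(t_0)+o(1)\}$ with $c'\neq0$.

**Lemma 1.** *Let $r$ be smooth on $[0,\infty)$, with $|r^{(k)}(u)|\le M(1+u)^{-k}$ for $0\le k\le6$. Then, for $\tau\ge1$,*

$$\big|\mathcal F[r(|t|^\delta)](\tau)+c_\delta r'(0)\tau^{-1-\delta}\big|\le CM\tau^{-1-2\delta}.$$

*Proof.* By (2.1), we may add $r'(0)e^{-u}$ to $r$ and so assume that $r'(0)=0$. The transform of $r(0)\chi$ decays rapidly. The remainder $r_1(t)=r(|t|^\delta)-r(0)\chi(t)$ satisfies $|r_1^{(k)}(t)|\le CMt^{-k}\min(t^{2\delta},1)$ for $t>0$ and $k\le6$. Integration by parts bounds the transform of $r_1(t)\rho(t/T)$ by $CMT^{1+2\delta}(1+\tau T)^{-6}$. Sum over $T$. ∎

**Lemma 2.** *Let $H=A+\operatorname{Re}(e^{iz}B)$ have type $q\ge0$, and let $p\ge0$. For $z>0$ and $\tau\ge1$,*

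$$\big|\tau^{1+\delta}\mathcal F[h^pH(zh)](\tau)-c_\delta(pA+\mathcal EA)(z)\big|\le C\ell(z)\tau^{-\delta}+C\big(z^{-1}+z^{q_\delta-q}\big)\mathbf 1_{\{z>1\}}.$$

*The same holds with an extra factor $\chi(t/T_1)$ inside the transform, where $T_1\ge1$ is a fixed power of two. In particular, if $q\ge q_\delta$, these transforms are $O(\ell(z)\tau^{-1-\delta})$.*

*Proof.* Lemma 1, applied to $r(u)=(1+u)^{-p}A(z/(1+u))$ with $M=C\ell(z)$, deals with $A$. It also does so in the presence of the extra factor.

It remains to bound $\tau^{1+\delta}\mathcal FY$, where $Y=h^pB(zh)e^{izh}$ and $z>1$. We split $Y$ into a central piece $Y\chi(t/T_0)$ and the pieces $Y\rho(t/T)$, $T>T_0$, with $T_0\le1$ chosen below. The extra factor only removes the pieces with $T>T_1$.

*The central piece, $\delta\ne1$.* Choose $T_0\le z^{-1/\delta}<2T_0$. As a function of $t/T_0$, this piece is supported in $[-2,2]$. Since $zT_0^\delta\le1$, it satisfies Lemma 1 with $M=Cz^{-q}$. Its transform is therefore at most $Cz^{-q}T_0(1+\tau T_0)^{-1-\delta}$, and it contributes $O(z^{1-q})$ to $\tau^{1+\delta}\mathcal FY$.

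*The central piece, $\delta=1$.* Choose $T_0=1$. Then $Y_0=Y\chi$ is smooth on $[0,2]$, and

$$\tau^2\int_0^2Y_0\cos(\tau t)\,\mathrm dt=-Y_0'(0)-\int_0^2Y_0''\cos(\tau t)\,\mathrm dt.\tag{A.1}$$

Here $Y_0'(0)=O(z^{1-q})$, and $Y_0''$ is $e^{izh}$ times a function of $C^1$ norm $O(z^{2-q})$. Since $h''\ge c$ on $[0,2]$, van der Corput's lemma bounds (A.1) by $Cz^{3/2-q}=Cz^{q_\delta-q}$.

*The other pieces.* Put $\Lambda=z\min(T^\delta,T^{-\delta})$. Every nonzero piece has $c\le\Lambda\le z$, by the choice of $T_0$ and because $B$ vanishes on $(0,1]$. After the substitution $t=Tv$, its transform $J_T$ is a sum of two integrals

$$T\int_{1/2}^2a_T(v)\,e^{i\{\Lambda\phi_T(v)\pm\tau Tv\}}\mathrm dv,\qquad\phi_T(v)=\frac{z\{h(Tv)-h(T)\}}\Lambda .$$

The amplitude $a_T$ and its derivatives are $O(z^{-q})$ for $T\le1$, and $O(\Lambda^{-q})$ for $T>1$. Write these bounds as $O(T^\delta e_T)$, so that

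$$e_T=z^{1-q}\Lambda^{-1}\quad(T\le1),\qquad e_T=z^{-1}\Lambda^{1-q}\quad(T>1).$$

We have

$$h'(t)=-\frac{\delta t^{\delta-1}}{(1+t^\delta)^2},\qquad h''(t)=\frac{\delta t^{\delta-2}\{1-\delta+(1+\delta)t^\delta\}}{(1+t^\delta)^3}.$$

Hence, uniformly over the pieces, each derivative of $\phi_T$ is bounded and $|\phi_T'|\ge c$. If $\delta\le1$, then $|\phi_T''|\ge c$; recall that only $T>1$ occurs when $\delta=1$. If $\delta>1$, then $h''$ has a single, simple zero, and $|\phi_T''|+|\phi_T'''|\ge c$.

Call $T$ *resonant* if $C_0^{-1}\le\tau T/\Lambda\le C_0$, where $C_0$ is a large constant. For nonresonant $T$, the derivative of the phase is at least $c(\Lambda+\tau T)$ in modulus. Five integrations by parts give

$$\tau^{1+\delta}|J_T|\le Ce_T(\tau T)^{1+\delta}(\Lambda+\tau T)^{-5}\le Ce_T\Lambda^{-2}.$$

The values of $\Lambda$ lie in two geometric sequences and are bounded below. These terms therefore sum to $O(z^{1-q}+z^{-1})$.

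The number of resonant pieces is bounded, since $\Lambda/T$ equals $zT^{\delta-1}$ (with $\delta\neq1$) or $zT^{-1-\delta}$. For each of them, apply van der Corput's lemma on boundedly many subintervals. It gains a factor $\Lambda^{-1/2}$ if $\delta\le1$, and $\Lambda^{-1/3}$ if $\delta>1$. Since $(\tau T)^{1+\delta}\asymp\Lambda^{1+\delta}$, $c\le\Lambda\le z$ and $q_\delta\ge1$, we obtain

$$\tau^{1+\delta}|J_T|\le Ce_T\Lambda^{q_\delta}\le C(z^{-1}+z^{q_\delta-q}).\qquad∎$$

**Proof of Theorem 1.** Point 1 follows from Lemma 2 and (2.3).

For Point 2, first let $\delta\le1/2$. For fixed $z$, Lemma 1 shows that $\tau^{1+\delta}F_z(\tau)\to c_\delta(pG+\mathcal EG)(z)$ as $\tau\to\infty$. By (2.3),

$$(pG+\mathcal EG)(z)=p+O(z^{-2})+z^{1-q}\{\operatorname{Re}(ibe^{iz})+O(z^{-1})\}.$$

It suffices to let $\tau(z)$ grow fast enough.

Now let $\delta>1/2$, so that $q_\delta>1$. Take $t_0=3$ if $\delta\le1$, and let $t_0$ be the zero of $h''$ if $\delta>1$. Put $v_0=-h'(t_0)$ and $\tau=v_0z$. On $(0,\infty)$, the phase $h(t)-v_0t$ has no critical point, and $h(t)+v_0t$ has only $t_0$. Its first nonzero derivative there has order $k=2$ if $\delta\le1$, and $k=3$ if $\delta>1$.

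In the proof of Lemma 2, the central and nonresonant pieces now contribute $O(z^{1-q}+z^{-1})$. For $\delta=1$, this follows from one more integration by parts in (A.1), as there is no critical point in $[0,2]$.

For large $z$, the resonant $T$ form a fixed finite set, and their cutoffs sum to one at $t_0$. By (2.3) and stationary phase, their total contribution to $\mathcal FY$ is

$$z^{-q-1/k}e^{i\Phi z}\{c''+o(1)\},\qquad c''\ne0,\quad\Phi=h(t_0)+v_0t_0>0.$$

Take real parts, multiply by $\tau^{1+\delta}$, and note that $1+\delta-1/k=q_\delta$. ∎

### B. Proofs for Section 4

The next lemma turns an upper bound on a signed spectrum into positivity.

**Lemma 3.** *Given $N$ and $C_1$, there is a $k_0$ with the following property. Let $\psi$ be the Fourier transform of a real function $U$ on $\mathbb R^N$, with $\int U=1$ and $|U(\tau)|\le C_1\langle\tau\rangle^{-N-\delta}$. Then $h^k\psi$ is positive definite on $\mathbb R^N$ for all $k\ge k_0$.*

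*Proof.* Let $S_L(\tau)=L^{-N}S(\tau/L)\asymp L^\delta(L+|\tau|)^{-N-\delta}$. We have

$$\frac{U*S_L(\tau)}{S_L(\tau)}-1=\int U(v)\Big\{\frac{S_L(\tau-v)}{S_L(\tau)}-1\Big\}\mathrm dv .$$

On the region $|v|\le\varepsilon(L+|\tau|)$, the expression in braces tends to zero with $\varepsilon$, uniformly in $v$, $L$ and $\tau$. This is because $S$ is positive, continuous and asymptotic to a power. The complementary region contributes at most

$$\frac{C_1\{\varepsilon(L+|\tau|)\}^{-N-\delta}}{S_L(\tau)}+\int_{|v|>\varepsilon L}|U|\le C_\varepsilon L^{-\delta}.$$

Hence there is an $L_0\ge1$, independent of $U$, such that

$$U*S_L\ge S_L/2\ge cL^{-N}\langle\tau\rangle^{-N-\delta}\qquad(L\ge L_0).$$

For $L<L_0$, splitting the convolution at $|v|=|\tau|/2$ gives $|U*S_L|\le C\langle\tau\rangle^{-N-\delta}$.

Now $h^k\psi$ is the Fourier transform of $\mathbb E[U*S_{X^{1/\delta}}]$, where $X$ is gamma of shape $k$. This function is at least $\langle\tau\rangle^{-N-\delta}$ times

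$$c(2k)^{-N/\delta}\,\mathbb P(L_0^\delta\le X\le2k)-C\,\mathbb P(X<L_0^\delta).$$

The first probability tends to one, and the second is at most $L_0^{\delta k}/\Gamma(k+1)$. The expression is therefore positive for large $k$. ∎

**Proof of Theorem 2.** A valid $K$ has $p,q\ge0$ and $F_z\ge0$. Point 2 of Theorem 1 then excludes $q<q_\delta$.

Conversely, let $q\ge q_\delta$. Put $p_0=4/\delta$ and $\psi_z=h^{p_0}G(zh)/G(z)$, and recall that $G\asymp\ell$. We have $|\mathcal F\psi_z|\le C\langle\tau\rangle^{-1-\delta}$ uniformly in $z$. This follows from Lemma 2 for $|\tau|\ge1$, and from the integrability of $h^{p_0}$ otherwise. Also $\int\mathcal F\psi_z=\psi_z(0)=1$. By Lemma 3, all $g_z$ are positive definite once $p\ge p_0+k_0$. ∎

**Proof of Theorem 3.** *Point 1.* Replacing $z$ by $zh$ in (2.4) gives

$$h^\eta G(zh)=\frac{z^{1-\mu}}{\mathrm B(\eta,q)}\int_0^z(z-v-vu)_+^{q-1}\,v^{\eta-1}G_\eta(v)\,\mathrm dv.\tag{B.1}$$

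If $q-1\ge\alpha_\delta$, this is a nonnegative mixture of positive definite functions of $t$. Thus $K$ is valid for $p=\eta$, and hence for $p\ge\eta$.

*Point 2.* We may assume that $0<p<\eta$. Consider the function $M_z$ in (2.5) with $\delta=2$. By (2.2),

$$M_z(t)=\frac1{\Gamma(p)}\int_0^\infty e^{-r(1+t^2)}r^{p-1}G_p(zr)\,\mathrm dr .$$

Choose $y$ with $G_p(y)<0$, and put $z=2y/\tau$. Take the Fourier transform at frequency $\tau$, and substitute $r=\tau v/2$. The result is a positive multiple of

$$\int_0^\infty v^{p-3/2}e^{-\tau(v+1/v)/2}\,G_p(yv)\,\mathrm dv .$$

As $\tau\to\infty$, the weight concentrates at $v=1$, while $G_p$ is continuous and grows at most polynomially. The integral is therefore negative for large $\tau$.

So, for some $z$, some finite quadratic form in the values of $M_z$ is negative at $\delta=2$. It stays negative for $\delta$ in an interval $(\delta_0,2)$. Since $M_z$ does not depend on $\mu$, (2.5) proves the claim.

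*Point 3.* The spatial transform of the Matérn version of (1.1) is proportional to $z^{-2\eta}M_z$. The set of $p$ for which all $M_z$ are positive definite is closed, and is stable under increasing $p$. By Point 1 and Section 2.3, it equals $[p_\delta,\infty)$ for some $p_\delta\in[0,\eta]$. By (2.5), validity of $K$ requires $p\ge p_\delta$. We show that $p=p_\delta+\varepsilon$ suffices for any $\varepsilon>0$, when $\mu$ is large.

Put $P_\mu(y)=(1+y^2)^\eta G_\mu(\mu/y)$. Then

$$g_{\mu z}(t)=\big\{s^{-p_\delta}(1+s^2/z^2)^{-\eta}\big\}\,\big\{s^{-\varepsilon}P_\mu(s/z)\big\},\tag{B.2}$$

and the first factor is positive definite.

Invert (2.2) along the vertical line through $y$. With $w=1+i\xi$ and $\theta=y^2/(1+y^2)$, this gives

$$P_\mu(y)=\int_{\mathbb R}(1-\theta+\theta w^2)^{-\eta}\,\Pi_\mu(\xi)\,\mathrm d\xi,\qquad\Pi_\mu(\xi)=\frac{\Gamma(\mu)\mu^{1-\mu}}{2\pi}e^{\mu w}w^{-\mu}.$$

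Here $\int\Pi_\mu=1$, and Stirling's formula gives $|\Pi_\mu|\le C\sqrt\mu\,(1+\xi^2)^{-\mu/2}$.

Multiplying by $\bar w/|w|$ and taking real parts shows that $|1-\theta+\theta w^2|\ge1/|w|$ for $0\le\theta\le1$. Also $|w^2-1|\le|\xi|(2+|\xi|)$. Hence $(1-\theta+\theta w^2)^{-\eta}-1$, and each of its derivatives in $\theta$, is bounded by $|\xi|$ times a polynomial in $|\xi|$. Since $y\partial_y=2\theta(1-\theta)\partial_\theta$, we obtain

$$\sup_{y>0}|(y\partial_y)^j(P_\mu-1)|=O(\mu^{-1/2})\qquad\text{for each }j\ge0.$$

Fix an integer $k\ge\alpha_\delta$, and put $V(y)=y^{-\varepsilon}P_\mu(y)$. For $j\le k+1$,

$$(-1)^jV^{(j)}(y)=y^{-\varepsilon-j}\{(\varepsilon)_j+O(\mu^{-1/2})\},$$

which is positive for all $y$ when $\mu$ is large. Repeated integration by parts gives

$$V(y)=\frac1{k!}\int_0^\infty(v-y)_+^k\,|V^{(k+1)}(v)|\,\mathrm dv .$$

Put $y=(1+|t|^\delta)/z$. By Kuttner's theorem, the second factor in (B.2) is positive definite for every $z$.

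*Point 4.* If $\delta\le1$, then $e^{-as^2}=e^{-a}e^{-2a|t|^\delta}e^{-a|t|^{2\delta}}$ is positive definite for every $a>0$. So is the mixture $(1+s^2/z^2)^{-\eta}$, and thus $p_\delta=0$.

Suppose that $\delta>1$ and $p_\delta=0$. Replacing $t$ by $z^{1/\delta}t$ and letting $z\to\infty$ shows that $(1+|t|^{2\delta})^{-\eta}$ is positive definite. This is impossible, because it is nonconstant and equals $1+o(t^2)$ at the origin. ∎

### C. Proofs for Section 5

**Proof of Theorem 4.** The derivative of $nm\,\hat\vartheta_{nm}$ in either scale is $-a^\top(\partial\Sigma)a$, where $a=\Sigma^{-1}\boldsymbol Z$ is an arbitrary vector. After rescaling and translation, every finite subset of $\mathbb R^{d+1}$ lies in a design. Hence $\beta$-monotonicity and $\gamma$-monotonicity are equivalent, respectively, to the positive definiteness of

$$K_1=(2\kappa+1)K-x\cdot\nabla_xK\qquad\text{and}\qquad K_2=K-u\,\partial_uK .$$

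*Point 1.* Write $\varphi_{\mu,\kappa}(r)=c\,r^{2\kappa+1}\int_1^\infty(v^2-1)^\kappa(1-rv)_+^{\mu-1}\mathrm dv$. For $\mu>2$, differentiation gives

$$(2\kappa+1)\varphi_{\mu,\kappa}-r\varphi_{\mu,\kappa}'=c(\mu-1)\int_r^1v(v^2-r^2)^\kappa(1-v)^{\mu-2}\mathrm dv=(2\kappa+1)\varphi_{\mu-2,\kappa+1}.$$

The last step is an integration by parts, with the constant read off at $r=0$. So $K_1/(2\kappa+1)$ is the kernel (1.1) with parameters $(\mu-2,\kappa+1)$.

By Theorem 2, the only valid case with $\mu\le2$ is $\mu=2$, $d=1$, $\kappa=0$. There $K_1(x,0)=(1-x^2)_+$, which is not positive definite.

*Point 2.* We have $K_2(0,t)=1-\frac12\lambda(\lambda+1)|t|^{2\delta}+O(|t|^{3\delta})$. Take three times with spacing $\gamma t$, and $a=(1,-2,1)^\top$. The quadratic form of $K_2$ equals

$$\lambda(\lambda+1)(4-4^\delta)t^{2\delta}+O(t^{3\delta}),$$

which is negative for small $t>0$.

*Point 3.* Necessity follows from Points 1 and 2 and Theorem 2. Conversely, let $\delta\le1$ and $q\ge q_\delta+3$. Point 1 and Theorem 2 give validity and $\beta$-monotonicity for large $\lambda$. It remains to treat $K_2$.

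Regard $g_z$ as a function $g$ of $u$. For $p>0$, the spatial transform of $K_2$ is a positive multiple of

$$g-ug'=\delta\int_{|t|}^\infty v\cdot v^{2\delta-2}g''(v^\delta)\,\mathrm dv .$$

If $\psi$ is a continuous radial positive definite function on $\mathbb R^3$ and $v\psi(v)$ is integrable, then $\int_{|t|}^\infty v\psi(v)\,\mathrm dv$ is positive definite on $\mathbb R$. This is Matheron's montée; see Gneiting (2002). Since $v^{2\delta-2}$ is a nonnegative mixture of the functions $e^{-av^2}$, $a\ge0$, it suffices to prove that

$$g''(|y|^\delta)\text{ is positive definite in }y\in\mathbb R^3,\text{ for every }z.\tag{C.1}$$

Direct differentiation gives

$$g''=p(p+1)h^{p+2}H_p(zh),\qquad H_p=G+\frac{(2p+1)\mathcal EG+\mathcal E^2G}{p(p+1)} .$$

For large $p$, we have $H_p\asymp\ell$, uniformly in $p$. Put $\psi=h^{p_0}H_p(zh)/H_p(z)$, with $p_0=4/\delta$. Its inverse Fourier transform on $\mathbb R^3$ is uniformly bounded, and equals

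$$U(\tau)=\frac1{2\pi^2\tau}\int_0^\infty t\psi(t)\sin(\tau t)\,\mathrm dt=\frac1{2\pi\tau^2}\,\mathcal F[(t\psi)'](\tau).$$

Because $th'=-\delta h(1-h)$, the function $H_p(z)(t\psi)'$ is a linear combination of the functions $h^{p_0+i}(\mathcal E^jG)(zh)$ with $i\in\{0,1\}$ and $0\le j\le3$. The coefficients are bounded in $p$. Each $\mathcal E^jG$ has type $q-j\ge q_\delta$, so Lemma 2 gives $|U|\le C\langle\tau\rangle^{-3-\delta}$, uniformly in $z$ and large $p$. Lemma 3, with $N=3$ and $k=p+2-p_0$, now yields (C.1) for all large $p$.

*Point 4.* Validity and $\beta$-monotonicity follow from Point 1 above and Point 1 of Theorem 3, since $\alpha_\delta\le1$. By (B.1) and the Leibniz rule, $g''$ is a nonnegative mixture of functions $(v-u)_+^\alpha(1+u)^{-k}$, with $\alpha\ge q-3\ge2$ and $k\ge0$. With $u=|y|^\delta$, these are positive definite on $\mathbb R^3$ by Section 2.1. Thus (C.1) holds. ∎

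**Proof of Theorem 5.** Let $W=W_1\otimes W_2$ be the covariance matrix, on the design, of the spectral density $w=w_1w_2$. Here $w_1(\omega)=\langle\omega\rangle^{-2\eta}$ and $w_2(\tau)=\langle\tau\rangle^{-1-\delta}$. We first show that, for $q\ge q_\delta$ and fixed $(\beta,\gamma)$,

$$cW\preceq\Sigma(\beta,\gamma)\preceq CW\qquad\text{uniformly over designs.}\tag{C.2}$$

For the lower bound, note that $h^{\lambda'-\lambda}g_z/G(z)$ is the characteristic function of a probability measure $\pi_z$. Since $q\ge1$, we have $|\mathcal EG|\le CG$. These characteristic functions are therefore equicontinuous at zero, and the family $\{\pi_z\}$ is tight.

The spectral density of $h^{\lambda-\lambda'}$ is a mixture of stable densities, so it is at least $cw_2$. Convolving it with $\pi_z$ gives $F_z\ge c\,\ell(z)w_2$. This proves the lower bound.

For the upper bound, multiply $K$ by $\chi(t/T_1)$, with $T_1$ so large that $\Sigma(\beta,\gamma)$ is unchanged. Let $\tilde F_z=\mathcal F[g_z\chi(\cdot/T_1)]$. Then $\Sigma(\beta,\gamma)$ is represented by the signed density

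$$\tilde f_{\beta,\gamma}(\omega,\tau)=c_*z^{-2\eta}\gamma^{1+\delta}\tilde F_{\beta z}(\gamma\tau),\qquad z=|\omega|,$$

where $c_*$ does not depend on $(\beta,\gamma)$. Lemma 2 and the trivial bound $|\tilde F_z|\le C\ell(z)$ give $|\tilde f_{\beta,\gamma}|\le Cw$. This proves (C.2).

Let $\Sigma_0$ and $\Sigma_1$ be the matrices at the true and the working scales. By (C.2), the eigenvalues $\zeta_j$ of $\Sigma_1^{-1}\Sigma_0$ lie in $[c,C]$. The estimator is distributed as $\vartheta_0(nm)^{-1}\sum_j\zeta_j\xi_j^2$, with independent standard normal $\xi_j$. Bernstein's inequality gives

$$\mathbb P\big(|\hat\vartheta_{nm}-\mathbb E\hat\vartheta_{nm}|>\varepsilon\big)\le2e^{-c_\varepsilon nm},$$

which is summable over $(n,m)$. Thus consistency, whether strong or in probability, is equivalent to $(nm)^{-1}\sum_j\zeta_j\to1$.

*Point 1.* If $q>q_\delta$, Lemma 2 shows that $\tilde f_{\beta,\gamma}/w\to c_*c_\delta p$ as $\min(|\omega|,|\tau|)\to\infty$, whatever the scales. So for each $\varepsilon>0$ there is an $L$ such that

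$$\pm(\Sigma_0-\Sigma_1)\preceq\varepsilon W+C\,(W_1^L\otimes W_2+W_1\otimes W_2^L),$$

where $W_i^L$ is defined by restricting $w_i$ to the ball of radius $L$.

We control these low frequencies by a localization argument of the kind used in Stein (1999, Chapter 3). Choose a Schwartz function $\Psi$ with $\int\Psi(\xi)e^{i\xi\cdot x}\mathrm d\xi=1$ for $x\in D$. Every sum $P(\omega)=\sum_ja_je^{i\omega\cdot x_j}$ over the sites satisfies $P(\omega)=\int P(\xi)\Psi(\xi-\omega)\,\mathrm d\xi$. By the Cauchy–Schwarz inequality, $|P(\omega)|^2\le C_L\int|P|^2w_1$ for $|\omega|\le L$. Hence

$$\operatorname{tr}(W_1^{-1}W_1^L)=\int_{|\omega|\le L}\sup_{P\neq0}\frac{|P(\omega)|^2}{\int|P|^2w_1}\,w_1(\omega)\,\mathrm d\omega\le C_L .$$

The same bound holds in time. With (C.2), we obtain

$$\Big|\sum_j(\zeta_j-1)\Big|=\big|\operatorname{tr}\{\Sigma_1^{-1}(\Sigma_0-\Sigma_1)\}\big|\le C\varepsilon nm+C_L(n+m).$$

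Since $\varepsilon$ is arbitrary, Point 1 follows.

*Point 2.* Put $\Sigma_i=\Sigma(b_i,1)$. Exchanging the true and working scales replaces $\zeta_j$ by $1/\zeta_j$. If both estimators were consistent, then $\sum_j(\zeta_j+\zeta_j^{-1}-2)=o(nm)$. Since $\zeta_j\le C$, this would give, in the Frobenius norm,

$$\big\|\Sigma_1^{-1/2}(\Sigma_0-\Sigma_1)\Sigma_1^{-1/2}\big\|_F^2=\sum_j(\zeta_j-1)^2=o(nm).\tag{C.3}$$

Let $\nabla_1$ and $\nabla_t$ be the forward differences of step $\Delta$ in $x_1$ and $t$, and fix an integer $k\ge\eta$. Let $Q$ be the matrix of the filter $\Delta^{-(2\kappa+1+\delta)/2}\nabla_1^k\nabla_t^k$, applied wherever it fits in the grid. Under $w$, the filtered lattice field has spectral density at most

$$C|\omega|^{2k}\sum_{j\in\mathbb Z^d}|\omega+2\pi j|^{-2\eta}\cdot|\tau|^{2k}\sum_{j\in\mathbb Z}|\tau+2\pi j|^{-1-\delta}\le C$$

on $[-\pi,\pi]^{d+1}$. By (C.2), $Q\Sigma_1Q^\top$ has bounded operator norm. So (C.3) implies

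$$\|Q(\Sigma_0-\Sigma_1)Q^\top\|_F^2=o(nm).\tag{C.4}$$

Up to a shift of the lag, the entries of this matrix are the values of $\Delta^{-(2\kappa+1+\delta)}\nabla_1^{2k}\nabla_t^{2k}E$, where

$$E(x,t)=b_0^{2\kappa+1}K(x/b_0,t)-b_1^{2\kappa+1}K(x/b_1,t).$$

Consider a small fixed neighborhood of the lag $x=(b_0h(1/2),0,\dots,0)$, $t=1/2$, which lies on the edge of the larger support. There the second term vanishes, and $E\asymp\varrho_+^{\mu+\kappa}$ with $\varrho=b_0h(t)-\|x\|$. Both $\partial_{x_1}\varrho$ and $\partial_t\varrho$ are at most $-c$.

This neighborhood contains at least $c\Delta^{-d}$ lattice lags with $\Delta\le\varrho\le2\Delta$, as is seen by moving along lattice lines in the $x_1$ direction. At each such lag,

$$c\Delta^{\mu+\kappa}\le E(x,t)=\sum_{i,j\ge0}\binom{i+2k-1}i\binom{j+2k-1}j(\nabla_1^{2k}\nabla_t^{2k}E)(x+i\Delta\mathbf e_1,t+j\Delta).$$

Only terms with $i+j\le C$ are nonzero, because the other lags lie outside the support. By the Cauchy–Schwarz inequality, the squares of $\nabla_1^{2k}\nabla_t^{2k}E$ over the nearby lattice lags sum to at least $c\Delta^{2(\mu+\kappa)-d}$.

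All coordinates of these lags are bounded away from one in modulus, so each lag occurs in at least $c\,nm$ entries. Therefore

$$\|Q(\Sigma_0-\Sigma_1)Q^\top\|_F^2\ge c\,nm\,\Delta^{2(\mu+\kappa)-d-2(2\kappa+1+\delta)}=c\,nm,$$

because $\mu=\eta+\delta+1/2$. This contradicts (C.4). ∎
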